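\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{S.\arabic{known}}

\title{\bf Sharp Ergodicity Conditions and Convergence Rates for the Adaptive Pseudo-Marginal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

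\begin{document}
\maketitle

\begin{abstract}
The Adaptive Pseudo-Marginal (APM) algorithm changes the number of particles behind an unbiased likelihood estimator during the run, with a probability $p_\ell$ that vanishes as the iteration $\ell$ grows. Abaoubida, B\'edard and Maire proved that it is ergodic, without a rate, under seven assumptions and after multiplying the estimator by an artificial noise. We remove this noise and bound the total variation error under three weaker assumptions: a spectral gap for the exact Metropolis-Hastings chain, a local lower bound on the proposal, and uniform integrability of the normalized estimators. For bounded proposal densities the error is $O(p_\ell)$ as soon as these estimators have a bounded moment of order greater than two. The bound covers every adaptation rule with bounded steps. Over this class of rules, it is optimal for each non-constant variable $W_\star$ that dominates the estimators in the convex order, and ergodicity always holds if and only if $\E[W_\star\log^+W_\star]<\infty$. An example shows that the original rule, with its default tuning, can have an error of exact order $\ell^{-1/2}$.
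\end{abstract}

\noindent{\it Keywords:} Adaptive MCMC, Containment, Convex order, Intractable likelihood, Spectral gap.

\section{Introduction}

Let $\pi(\theta)\propto p_T(y|\theta)p(\theta)$ be the posterior density of a parameter $\theta\in\Theta\subseteq\mathbb{R}^d$, given data $y$ with likelihood $p_T(y|\theta)$ and a prior $p(\theta)$. The Metropolis-Hastings (MH) algorithm samples from $\pi$ provided that the likelihood can be evaluated. When only a non-negative unbiased estimator is at hand, one can use the Pseudo-Marginal (PM) algorithm of \cite{Beaumont,AR}. The ratio $W_{N,\theta}$ of the estimator to the likelihood is called the \emph{weight}. Its distribution depends on a number of particles $N$.

Abaoubida, B\'edard and Maire \cite{ABM} introduced the Adaptive Pseudo-Marginal (APM) algorithm, which steers $N$ toward the value recommended in \cite{Schmon} while the sampler runs. Their main result \cite[Theorem 1]{ABM} is that the law of the $\ell$-th iterate $\theta_\ell$ converges to $\pi$ in total variation. In their numbering, it assumes (1) a smooth positive target with super-exponential tails and regular contours, (2) a symmetric random walk proposal bounded below on bounded sets, (3) a negative moment and a moment of order $\beta_0>1$ for the weights at a reference value of $N$, bounded in $\theta$, (4) domination of the other weights by these in the convex order, (5) consistency of the estimator, (6) continuity of its mean absolute deviation, and (7) a positive rejection probability. The estimator must also be multiplied by an independent uniform variable on $(1-\delta,1+\delta)$ with $\delta>0$, although the experiments in \cite{ABM} use $\delta=0$. No rate of convergence is given.

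Ergodicity of adaptive Markov chain Monte Carlo (MCMC) is usually deduced from \emph{diminishing adaptation} and \emph{containment} \cite{RR07}. This principle extends to kernels with different invariant distributions \cite{FMP,PHL}, as is needed here. The difficulty is containment, which \cite{ABM} obtains from a simultaneous polynomial drift condition, following \cite{AF,AV15}. The recent criterion of \cite{Chotard} takes boundedness in probability of the adaptive process as a hypothesis. Subgeometric rates for adaptive MCMC are given in \cite{BR}. They require a common invariant distribution, a simultaneous drift condition, and a distance between successive kernels that tends to zero along the run. The last requirement fails when $N$ keeps moving between two values. For a fixed $N$, the convergence of the PM chain has been related to that of the MH chain in \cite{AV15,ALPW}.

Sections~\ref{sec-pm} and~\ref{sec-apm} describe the algorithms. In Section~\ref{sec-main}, we prove our main result, Theorem~\ref{thm-main}. It assumes only a spectral gap for the MH chain, a local lower bound on the proposal, and uniform integrability of the weights. If $N$ changes at iteration $\ell$ with probability at most $p_\ell$, and the proposal density is bounded, it reads
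\[
\|\cL(\theta_\ell)-\pi\|_\TV\le C\int_0^\ell\varepsilon(t)\Big(p_\ell\wedge\frac1t\Big)\dd t,
\qquad
\varepsilon(t)=\sup_{N,\theta}\E\big[W_{N,\theta}\ind\{W_{N,\theta}>t\}\big].
\]
In particular, \cite[Theorem 1]{ABM} remains true with $\delta=0$, without the negative moment, and without assumptions (5)--(7). The proof uses no drift function. It controls the time spent in the tails of $\pi$ by comparing the adaptive process with reversible mixtures of PM kernels.

In Section~\ref{sec-lower}, we show that this bound cannot be improved over the class of adaptation rules that it covers. We also find that the exact integrability condition for ergodicity is $L\log L$. Thus uniform integrability alone is not enough, even for a Gaussian target and an adaptation that never looks at the chain.

In Section~\ref{sec-ex}, we return to the adaptation rule of \cite{ABM} with its default tuning. We obtain the rate $O(\ell^{-1/2})$ for the synthetic model of that paper, and give a second model in which this order is attained.

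\section{The Pseudo-Marginal Algorithm}\label{sec-pm}

Throughout, $\Theta$ is a Borel set, $\pi$ is a finite and positive probability density on $\Theta$, and $q(\vartheta|\theta)$ is a finite, jointly measurable proposal density. Proposals outside $\Theta$ are rejected. Put $\psi(\theta,\vartheta)=\pi(\theta)q(\vartheta|\theta)\wedge\pi(\vartheta)q(\theta|\vartheta)$. The acceptance probability and the Dirichlet form of the MH chain are
\[
\alpha(\theta)=\int_\Theta\frac{\psi(\theta,\vartheta)}{\pi(\theta)}\,\dd\vartheta,
\qquad
\cE(g)=\frac12\iint\psi(\theta,\vartheta)\{g(\theta)-g(\vartheta)\}^2\,\dd\theta\,\dd\vartheta .
\]

Let $\cN\subseteq\mathbb{N}^*$ be the set of admissible numbers of particles. For $N\in\cN$, the weight $W_{N,\theta}\ge0$ has mean one, and its law $\cQ_{N,\theta}$ is measurable in $\theta$. It may have atoms, including one at zero. The PM chain lives on $\mathcal X=\Theta\times(0,\infty)$, whose points we write $x=(\theta,w)$ and $x'=(\vartheta,z)$. Its invariant distribution is
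\[
\bar\pi_N(\dd x)=\pi(\theta)\,\dd\theta\;w\,\cQ_{N,\theta}(\dd w),
\]
with first marginal $\pi$. The chain proposes $\vartheta\sim q(\cdot|\theta)$ and $z\sim\cQ_{N,\vartheta}$, and accepts with probability $1\wedge\{\pi(\vartheta)z\,q(\theta|\vartheta)\}/\{\pi(\theta)w\,q(\vartheta|\theta)\}$. With $\varrho_N$ the rejection probability, its kernel is
\begin{equation}\label{eq-kernel}
P_N(x,\dd x')=H(x,x')\bar\pi_N(\dd x')+\varrho_N(x)\delta_x(\dd x'),
\qquad
H(x,x')=\frac{q(\vartheta|\theta)}{\pi(\vartheta)z}\wedge\frac{q(\theta|\vartheta)}{\pi(\theta)w}.
\end{equation}
We shall often use the bounds
\begin{equation}\label{eq-H}
H(x,x')\ge\frac{\psi(\theta,\vartheta)}{\pi(\theta)\pi(\vartheta)(w\vee z)},
\qquad
H(x,x')\bar\pi_N(\dd x')\le q(\vartheta|\theta)\,\dd\vartheta\,\cQ_{N,\vartheta}(\dd z).
\end{equation}

The function $H$ is symmetric and does not depend on $N$. Hence, for any probability $\omega$ on $\cN$, the mixtures
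\[
P_\omega=\sum_N\omega(N)P_N,\qquad \bar\pi_\omega=\sum_N\omega(N)\bar\pi_N
\]
are again related by \eqref{eq-kernel}, and $P_\omega$ is reversible with respect to $\bar\pi_\omega$. This is how we shall deal with the changing invariant distributions, which may be mutually singular.

\section{The Adaptive Pseudo-Marginal Algorithm}\label{sec-apm}

The algorithm of \cite{ABM} cuts the run into epochs of $K$ iterations. During epoch $j$, the auxiliary variables of each proposal are transported to the running mean $\hat\theta_{K(j-1)}$ of the chain, and the log-likelihood estimate is recomputed there. Let $\hat\sigma_j$ be the sample standard deviation of these $K$ values. At the end of the epoch, an independent coin with success probability $p^{\mathrm e}_j\to0$ is tossed. On success, $N$ is raised by $a$ if $\hat\sigma_j>\sigma_{\mathrm{opt}}+\sigma_{\mathrm e}$, and is lowered by $a$ if $\hat\sigma_j<\sigma_{\mathrm{opt}}-\sigma_{\mathrm e}$ and $N>a$. Here $0<\sigma_{\mathrm e}<\sigma_{\mathrm{opt}}$ are a tolerance and a target. The current weight is kept when $N$ changes. We call this the \emph{variance rule}. Its default tuning is $K=100$, $a=1$ and $p^{\mathrm e}_j=j^{-1/2}$.

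Our upper bound uses only the size and the probability of the changes in $N$.

\begin{definition}[Schedule]
A schedule is a non-increasing sequence $(p_\ell)_{\ell\ge1}$ such that $p_1=1$, $p_\ell\to0$, and $\ell p_\ell$ is non-decreasing.
\end{definition}

A schedule satisfies $p_\ell\ge1/\ell$, and $p_t\le2p_\ell$ for $t\ge\ell/2$. These are only normalizations. Any sequence $b_\ell\to0$ in $[0,1]$ is bounded by the schedule $p_\ell=\ell^{-1}\vee\sup_tb_t(1\wedge t/\ell)$.

\begin{definition}[APM Process]\label{def-apm}
An APM process with step size $a\in\mathbb N^*$ and schedule $(p_\ell)$ is a sequence $X_\ell=(\theta_\ell,W_\ell)\in\mathcal X$, $N_\ell\in\cN$, adapted to a filtration $(\cG_\ell)$ and started from fixed values $x_0=(\theta_0,w_0)$ and $N_0$, such that for all $\ell\ge1$:
\begin{enumerate}
\item[(i)] $\Prob(X_\ell\in\cdot\,|\,\cG_{\ell-1})=P_{N_{\ell-1}}(X_{\ell-1},\cdot)$;
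\item[(ii)] $|N_\ell-N_{\ell-1}|\le a$ and $\Prob(N_\ell\ne N_{\ell-1}\,|\,\cG_{\ell-1},X_\ell)\le p_\ell$.
\end{enumerate}
It is called ergodic if $\|\cL(\theta_\ell)-\pi\|_\TV\to0$, where $\|\mu\|_\TV=\sup_{|f|\le1}|\mu(f)|$.
\end{definition}

The variance rule defines an APM process, for the filtration generated by all the variables drawn so far. Its default tuning corresponds to the \emph{default schedule} $p_\ell=1\wedge(K/\ell)^{1/2}$. The uniform factor of \cite{ABM}, if it is used, is simply part of the weight.

\section{Ergodicity and Convergence Rate of the Adaptive Pseudo-Marginal Algorithm}\label{sec-main}

This section leads to Theorem~\ref{thm-main}. We split the state space into a good set, a region where $\theta$ is in the tails, and a region where the weight is large. Propositions~\ref{prop-tail} and~\ref{prop-trap} bound the time spent in the last two. Proposition~\ref{prop-good} shows that the process is mostly in the good set during any long window, and Proposition~\ref{prop-cont} turns this into a quantitative containment condition. All proofs are in Appendix~\ref{app-upper}.

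\begin{hypothesis}[Spectral Gap of the MH Chain]\label{hyp-gap}
There is $\gamma\in(0,1]$ such that $\cE(g)\ge\gamma\Var_\pi(g)$ for all $g\in L^2(\pi)$.
\end{hypothesis}

\begin{hypothesis}[Local Positivity of the Proposal]\label{hyp-loc}
There are Borel sets $\Theta_n\uparrow\Theta$ and constants $\kappa_n\in(0,1]$ such that $q(\vartheta|\theta)\ge\kappa_n\pi(\vartheta)$ for all $\theta,\vartheta\in\Theta_n$.
\end{hypothesis}

\begin{hypothesis}[Uniform Integrability of the Weights]\label{hyp-ui}
The function
\[
\varepsilon(t)=\sup_{N\in\cN,\,\theta\in\Theta}\E\big[W_{N,\theta}\ind\{W_{N,\theta}>t\}\big]
\]
tends to zero as $t\to\infty$.
\end{hypothesis}

\begin{remark}
Assumption~\ref{hyp-gap} holds whenever the MH chain is geometrically ergodic (Theorem~\ref{known-gap}). No symmetry or smoothness is needed. For instance, Assumptions~\ref{hyp-gap} and~\ref{hyp-loc} both hold if $q(\vartheta|\theta)/\pi(\vartheta)$ is bounded away from zero on $\Theta^2$. This covers heavy-tailed targets with a suitable independence proposal, and bounded targets on bounded sets with a Gaussian random walk. Changing $\cQ_{N,\theta}$ on a null set of $\theta$ does not affect $P_N$, so such a set may be ignored in Assumption~\ref{hyp-ui}.
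\end{remark}

The three assumptions are in force up to Theorem~\ref{thm-main}. The letters $C$ and $c$ denote positive constants whose values may change. They may depend on $\pi$, $q$, $\varepsilon$, $a$, $x_0$ and the schedule, but not on the adaptation rule or on any time index.

Fix $M\ge1$ with $\varepsilon(M)\le\gamma/80$, and put $b=8M/\gamma$ and $\lambda=\log(1+1/b)$. Then fix $\eta\in(0,1/4]$ such that
\begin{equation}\label{eq-eta}
(1+\eta)^2/(1-\eta)\le e^{\lambda/20}.
\end{equation}
Finally, let $\Theta_\circ$ be one of the sets $\Theta_n$ with $\pi(\Theta_n)\ge1-\eta$, and let $\kappa$ be the corresponding $\kappa_n$. Define
\[
G=\Theta_\circ\times(0,M],\qquad E=(\Theta\setminus\Theta_\circ)\times(0,M],\qquad \phi=\exp(\lambda\ind_E).
\]
We write $V_A[s,t)$ for the number of integers $u\in[s,t)$ with $X_u\in A$, and we say that a \emph{move} occurs at time $t$ if $X_t\ne X_{t-1}$.

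The first estimate combines the comparison of Dirichlet forms in \cite[Propositions 8 and 10]{AV15} with the tilted operators used in Chernoff bounds for Markov chains \cite{Lezaud}.

\begin{lemma}\label{lem-tilt}
For every probability $\omega$ on $\cN$, the operator $g\mapsto\phi^{1/2}P_\omega(\phi^{1/2}g)$ has norm at most $1+\eta$ on $L^2(\bar\pi_\omega)$.
\end{lemma}

Because the lemma holds for mixtures, each change of $N$ costs only a constant factor. Changes are rare, so an exponential bound survives the adaptation. To start the $L^2$ estimate we use the event
\[
J_t(L)=\{X_t\ne X_{t-1},\ H(X_{t-1},X_t)\le L\},
\]
on which the conditional law of $X_t$ given $\cG_{t-1}$ is at most $L\bar\pi_{N_{t-1}}$.

\begin{proposition}[Time Spent in the Tails]\label{prop-tail}
For all integers $t,k\ge1$ and all $L>0$,
\[
\Prob\big(J_t(L),\ V_E[t,t+k)\ge k/10\big)\le CLe^{-\lambda k/20}.
\]
\end{proposition}

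We turn to the large weights. Let $S(s,k)$ be the number of times $u\in(s,s+k)$ such that $W_u>M$ and a move has occurred in $(s,u]$. Define
\[
\chi(t)=\frac1{t^3}\int_0^tu^2\varepsilon(u)\,\dd u+\Big(\frac1t\int_0^t\varepsilon(u)\,\dd u\Big)^2 .
\]

\begin{proposition}[Time Spent with a Large Weight]\label{prop-trap}
For all integers $s\ge0$ and $k\ge1$, we have $\Prob(S(s,k)\ge k/20)\le C\chi(k)$.
\end{proposition}

The two bounds are combined through a last-visit decomposition, in the spirit of \cite{PR,AF}. Put
\[
e_\ell(k)=\int_{k/2}^\ell\chi(t)\frac{\dd t}t,
\qquad
\iota_\ell=\int_\Theta q(\vartheta|\theta_0)\ind\{q(\theta_0|\vartheta)>\ell\}\,\dd\vartheta .
\]
The term $\iota_\ell$ accounts for the first move. It always tends to zero, and it equals zero for large $\ell$ when $q$ is bounded.

\begin{proposition}[Time Spent in the Good Set]\label{prop-good}
For $1\le k\le\ell/2$,
\[
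\Prob\big(V_G[\ell-k,\ell)<7k/10\big)\le C\{e_\ell(k)+\iota_\ell\}.
\]
\end{proposition}

\begin{proposition}[Quantitative Containment]\label{prop-cont}
For $1\le k\le\ell/2$, the random variable
\[
D_\ell(k)=\sum_{N\in\cN:\ |N-N_{\ell-k-1}|\le a}\big\|P_N^k(X_{\ell-k},\cdot)-\bar\pi_N\big\|_\TV
\]
satisfies $\E[D_\ell(k)]\le C\{e_\ell(k)+\iota_\ell\}$.
\end{proposition}

A change of $N$ made $k$ iterations before time $\ell$ contributes at most $D_\ell(k)$ to the error. Summing these contributions gives the main result.

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{hyp-gap}, \ref{hyp-loc} and~\ref{hyp-ui}, every APM process satisfies, for all $\ell\ge2$,
\[
\|\cL(\theta_\ell)-\pi\|_\TV\le C(\Phi_\ell+\iota_\ell),
\qquad\text{where}\quad
\Phi_\ell=\int_0^\ell\varepsilon(t)\Big(p_\ell\wedge\frac1t\Big)\dd t .
\]
\end{theorem}

\begin{corollary}\label{cor-rates}
Let Assumptions~\ref{hyp-gap} and~\ref{hyp-loc} hold.
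\begin{enumerate}
\item[(i)] If $\int_1^\infty\varepsilon(t)\,\dd t/t<\infty$, every APM process is ergodic. For the default schedule, it is enough that $\varepsilon(t)\log t\to0$.
\item[(ii)] If $q$ is bounded and $\sup_{N,\theta}\E[W_{N,\theta}^\beta]<\infty$, then
\[
\|\cL(\theta_\ell)-\pi\|_\TV=
\begin{cases}
O(p_\ell^{\beta-1}),&1<\beta<2,\\
O(p_\ell\log(2/p_\ell)),&\beta=2,\\
O(p_\ell),&\beta>2.
\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor-abm}
Suppose that assumptions (1)--(4) of \cite{ABM} hold for the particle numbers in $\cN$, with the negative moment omitted. Then their algorithm is ergodic for every $\delta\in[0,1)$ and every sequence $p_j^{\mathrm e}\to0$. If $q$ is bounded, the rates of Corollary~\ref{cor-rates} hold with $\beta=\beta_0$.
\end{corollary}

\section{Optimality of the Rate and of the Integrability Condition}\label{sec-lower}

Let $W_\star\ge0$ have mean one. We say that the weights are \emph{dominated by} $W_\star$ if $W_{N,\theta}\preceq_{cx}W_\star$ for all $N$ and $\theta$, that is, if $\E[g(W_{N,\theta})]\le\E[g(W_\star)]$ for every convex $g$. This order was brought to the study of PM algorithms in \cite{AV16}. Put
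\[
\varepsilon_\star(t)=\E\big[W_\star\ind\{W_\star>t\}\big],
\qquad
\Phi^\star_\ell=\int_0^\ell\varepsilon_\star(t)\Big(p_\ell\wedge\frac1t\Big)\dd t .
\]
Since $w\ind\{w>t\}\le2(w-t/2)_+$, dominated weights satisfy
\begin{equation}\label{eq-dom}
\varepsilon(t)\le2\varepsilon_\star(t/2),\qquad\Phi_\ell\le4\Phi_\ell^\star .
\end{equation}
Theorem~\ref{thm-main} therefore bounds the error by $C(\Phi_\ell^\star+\iota_\ell)$. The next result matches this bound for every non-constant $W_\star$ and every schedule. It uses the proposal $q(\vartheta|\theta)=\pi(\vartheta)$, for which Assumptions~\ref{hyp-gap} and~\ref{hyp-loc} hold and $\iota_\ell$ is eventually zero. The proofs for this section are in Appendix~\ref{app-lower}.

\begin{theorem}[Optimal Rate]\label{thm-lower}
Let $W_\star$ be non-constant and let $q(\vartheta|\theta)=\pi(\vartheta)$. For every schedule and every infinite set $\mathcal I\subseteq\mathbb N$, there are weights dominated by $W_\star$ and an APM process with that schedule and $a=1$ such that
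\[
\|\cL(\theta_\ell)-\pi\|_\TV\ge c\,(1\wedge\Phi_\ell^\star)\qquad\text{for infinitely many }\ell\in\mathcal I .
\]
The constant $c>0$ depends only on the law of $W_\star$.
\end{theorem}

Thus the worst-case order of the error is exactly $p_\ell$ when $\E[W_\star^2]<\infty$. When $\Prob(W_\star>t)$ is of order $t^{-\beta}$, it is exactly the order displayed in Corollary~\ref{cor-rates}(ii). For a given schedule, domination by $W_\star$ guarantees ergodicity under Assumptions~\ref{hyp-gap} and~\ref{hyp-loc} if and only if $\Phi^\star_\ell\to0$. If all schedules are allowed, the condition is the same for each individual target and proposal.

\begin{theorem}[The $L\log L$ Criterion]\label{thm-llogl}
Fix any $\pi$ and $q$ satisfying Assumptions~\ref{hyp-gap} and~\ref{hyp-loc}. All APM processes whose weights are dominated by $W_\star$ are ergodic if and only if
\[
\E[W_\star\log^+W_\star]<\infty .
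\]
\end{theorem}

\begin{remark}
An accepted weight $w$ holds the chain for about $w$ iterations. Our constructions favor weights of order $j$ when $j$ iterations remain before a chosen time $\ell$, so that the contributions of all scales add up at time $\ell$. Lining up jumps in this way is an idea of \cite[Section 3]{PR}. The appearance of $L\log L$ reflects the difference between convex and stochastic domination, which \cite{LV} studies through the Hardy--Littlewood maximal function. In both constructions, $(N_\ell)$ is generated without looking at the chain. It does not follow the variance rule.
\end{remark}

\section{Synthetic Examples}\label{sec-ex}

Both examples use the variance rule with its default tuning and $\delta=0$. The proofs are in Appendix~\ref{app-ex}.

The first is the latent variable model of \cite[Section 6]{ABM}. For $1\le t\le T$, the latent variable $U_t$ is Gaussian with mean $\theta$ and variance $1/(\theta^2+1)$, and $Y_t$ is Gaussian with mean $U_t$ and variance one. The prior and the random walk proposal are Gaussian. The likelihood estimator is $\prod_tN^{-1}\sum_{n\le N}\varphi(y_t-U_{t,n})$, where $\varphi$ is the standard Gaussian density and the $U_{t,n}$ are independent copies of $U_t$.

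\begin{proposition}\label{prop-ex1}
In this model, $\|\cL(\theta_\ell)-\pi\|_\TV=O(\ell^{-1/2})$.
\end{proposition}

In the second example, the prior is uniform on $(-1,1)$, the likelihood is constant, and $q(\cdot|\theta)=\pi$. The auxiliary variable is a fair coin, which needs no transport. If $|\theta|<1/2$, the weight $W_{1,\theta}$ equals $\upsilon$ or $2-\upsilon$ according to the coin, where $0<\upsilon<1$. All other weights equal one. We start from $\theta_0=3/4$, $w_0=1$ and $N_0=1$. Every non-adaptive PM chain for this model converges geometrically, so the following error is caused by the adaptation.

\begin{proposition}\label{prop-ex2}
If $\upsilon$ is small enough, then $\|\cL(\theta_{Kj+2})-\pi\|_\TV\ge1/(40\sqrt j)$ for all large $j$.
\end{proposition}

\section{Conclusion}

We have proved that the APM algorithm converges without artificial noise, under conditions on the target and proposal that concern only the exact MH chain. We have also determined the worst-case rate, and the exact integrability condition on the weights, over all adaptation rules with bounded steps.

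Some questions remain. Our assumptions do not allow the weights to degenerate as $\theta$ goes to infinity, and we do not claim that they hold for the real data model of \cite{ABM}. We have not shown that the spectral gap is necessary, or that the variance rule itself can fail without the $L\log L$ condition. The central limit theorem asked for in \cite{ABM} is not addressed here.

\appendix

\section{Theoretical Background}

The first two results are needed only to check Assumption~\ref{hyp-gap} in particular cases.

\begin{known}[Theorem 4.3, \cite{JH}]\label{known-jh}
Let $\pi$ be positive and continuously differentiable on $\mathbb R^d$, with
\[
\lim_{\|\theta\|\to\infty}\frac{\theta}{\|\theta\|}\cdot\nabla\log\pi(\theta)=-\infty,
\qquad
\limsup_{\|\theta\|\to\infty}\frac{\theta}{\|\theta\|}\cdot\frac{\nabla\pi(\theta)}{\|\nabla\pi(\theta)\|}<0 .
\]
If $q$ is a symmetric random walk density bounded away from zero near the origin, then the MH chain is geometrically ergodic.
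\end{known}

\begin{known}[Theorem 2.1, \cite{RR97}]\label{known-gap}
A geometrically ergodic kernel that is reversible with respect to $\pi$ has norm less than one on the mean-zero functions of $L^2(\pi)$.
\end{known}

\begin{known}[Burkholder's Inequality, \cite{Burkholder}]\label{known-burk}
There is a universal constant $C$ such that $\E[(\sum_{u\le k}\Delta_u)^4]\le C\,\E[(\sum_{u\le k}\Delta_u^2)^2]$ for all martingale differences $\Delta_1,\dots,\Delta_k$.
\end{known}

\begin{known}[Hardy's Inequality, \cite{HLP}]\label{known-hardy}
For $g\ge0$ and $R>0$, we have $\int_0^R(t^{-1}\int_0^tg)^2\,\dd t\le4\int_0^Rg^2$.
\end{known}

\section{Proofs of the Main Results}\label{app-upper}

\subsection{Preliminary Bounds}

First, $\alpha\ge\gamma$ almost everywhere. Otherwise there would be $\gamma'<\gamma$ and a set $A\subseteq\{\alpha\le\gamma'\}$ with $0<\pi(A)<1-\gamma'/\gamma$, and then $\cE(\ind_A)\le\gamma'\pi(A)<\gamma\Var_\pi(\ind_A)$.

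Under $\bar\pi_N$, the weight is at most $M$ with conditional probability at least $1-\varepsilon(M)\ge79/80$, given the parameter. Hence \eqref{eq-H} gives, for every $N$,
\begin{align}
&1-\varrho_N(\theta,w)\ge\frac{\gamma}{2w}\qquad\text{if }w>M\text{ and }\alpha(\theta)\ge\gamma,\label{eq-exit}\\
&\bar\pi_N(G)\ge\frac12,\qquad H\ge\frac\kappa M\ \text{ on }G\times G.\label{eq-small}
\end{align}
We put $\rho=\kappa/(4M)$. Likewise, if $n$ is such that $\theta_0\in\Theta_n$ and $\pi(\Theta_n)>0$, then for every $N$,
\begin{equation}\label{eq-first}
1-\varrho_N(x_0)\ge\rho_0:=\frac{\kappa_n\pi(\Theta_n)}{2(M\vee w_0)}>0 .
\end{equation}

By Fubini's theorem, for $r\in\{2,4\}$,
\begin{equation}\label{eq-mom}
\E\big[W_{N,\theta}(W_{N,\theta}\wedge k)^{r-1}\big]\le m_r(k):=(r-1)\int_0^kt^{r-2}\varepsilon(t)\,\dd t,
\end{equation}
and $\chi(k)=m_4(k)/(3k^3)+m_2(k)^2/k^2$.

The identity $\chi(t)=\int_0^1v^2\varepsilon(tv)\,\dd v+(\int_0^1\varepsilon(tv)\,\dd v)^2$ shows that $\chi$ is non-increasing and that $\varepsilon\le3\chi$. Since $\varepsilon(t)\ge1-t$, we have $m_2(k)\ge1/2$ for $k\ge1$. Consequently
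\begin{equation}\label{eq-absorb}
\frac1{4k^2}\le\chi(k)\le\frac{e_\ell(k)}{\log2},\qquad1\le k\le\ell .
\end{equation}
Finally, Fubini's theorem, Theorem~\ref{known-hardy} and $\varepsilon\le1$ give
\[
\int_0^R\chi\le\frac12\int_0^R\varepsilon+4\int_0^R\varepsilon^2\le5\int_0^R\varepsilon\qquad\text{for all }R>0 .
\]
The function $(p_\ell\wedge1/t)\ind\{t<\ell\}$ is non-increasing, so it is a mixture of indicators of intervals $(0,R)$. Therefore
\begin{equation}\label{eq-hardy}
\int_0^\ell\chi(t)\Big(p_\ell\wedge\frac1t\Big)\dd t\le5\Phi_\ell .
\end{equation}

\subsection{Norm of the Tilted Kernels}

\begin{proof}[Proof of Lemma~\ref{lem-tilt}]
Let $\nu_\theta$ be the law of $w$ under $\bar\pi_\omega$, given $\theta$ and given $w\le M$. Put $\nu(\dd x)=\pi(\theta)\,\dd\theta\,\nu_\theta(\dd w)$. Then $\nu/2\le\bar\pi_\omega\le\nu$ on $\Theta\times(0,M]$, and $\nu(E)\le\eta$.

Norms and inner products are those of $L^2(\bar\pi_\omega)$. For $f$ in this space, let $f_0(\theta)$ and $v(\theta)$ be the mean and variance of $f(\theta,\cdot)$ under $\nu_\theta$. By \eqref{eq-kernel} and \eqref{eq-H},
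\begin{align*}
\cE_\omega(f):=\langle f,(I-P_\omega)f\rangle
&=\frac12\iint H(x,x')\{f(x)-f(x')\}^2\,\bar\pi_\omega(\dd x)\bar\pi_\omega(\dd x')\\
&\ge\frac1{8M}\iint\psi(\theta,\vartheta)\big[\{f_0(\theta)-f_0(\vartheta)\}^2+v(\theta)+v(\vartheta)\big]\dd\theta\,\dd\vartheta\\
&=\frac{\cE(f_0)+\pi(\alpha v)}{4M}\ \ge\ \frac\gamma{4M}\Var_\nu(f).
\end{align*}
It follows that
\[
\bar\pi_\omega(f^2\ind_E)\le\nu(f^2\ind_E)\le2\Var_\nu(f)+2\eta\,\nu(f)^2\le b\,\cE_\omega(f)+4\eta\|f\|^2 .
\]
Since $4\eta\le1$ and $1/\phi=1-\ind_E/(b+1)$, we obtain
\[
\langle f,P_\omega f\rangle\le\Big(1+\frac{4\eta}b\Big)\Big\{\|f\|^2-\frac{\bar\pi_\omega(f^2\ind_E)}{b+4\eta}\Big\}\le\Big(1+\frac{4\eta}b\Big)\bar\pi_\omega(f^2/\phi).
\]
Let $\Gamma$ be the operator in the statement. Taking $f=\phi^{1/2}|g|$ and using $b\ge8$, we get $|\langle g,\Gamma g\rangle|\le\langle|g|,\Gamma|g|\rangle\le(1+\eta)\|g\|^2$. As $\Gamma$ is self-adjoint, this bounds its norm.
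\end{proof}

\subsection{Time Spent in the Tails}

We prove Propositions~\ref{prop-tail}--\ref{prop-good} in a slightly more general form, which is needed for Proposition~\ref{prop-cont}. In Definition~\ref{def-apm}(ii), we allow the bound $p_\ell$ to be replaced by $1$ at one deterministic time. The constants will not depend on that time.

\begin{proof}[Proof of Proposition~\ref{prop-tail}]
We condition on $\cG_{t-1}$ and write $n_{-1}=N_{t-1}$. Fix a sequence $n_0,\dots,n_{k-2}$ in $\cN$ with $|n_i-n_{i-1}|\le a$, and let $\mathcal S=\{i\ge0:n_i\ne n_{i-1}\}$. Define
\[
g_{k-1}=\phi^{1/2},\qquad g_i=\phi^{1/2}P_{n_i}(\phi^{1/2}g_{i+1}),\quad0\le i\le k-2 .
\]
Integrate backward in time, using in turn (i) and (ii) of Definition~\ref{def-apm}. The indicator of $\{N_{t+i}=n_i\}$ contributes a factor at most $p_{t+i}$ if $i\in\mathcal S$, and at most $1$ otherwise. This gives
\begin{equation}\label{eq-path}
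\E\Big[\ind_{J_t(L)}\prod_{i=0}^{k-1}\phi(X_{t+i})\prod_{i=0}^{k-2}\ind\{N_{t+i}=n_i\}\,\Big|\,\cG_{t-1}\Big]
\le L\,\bar\pi_{n_{-1}}(\phi^{1/2}g_0)\prod_{i\in\mathcal S}p_{t+i}.
\end{equation}

To bound $g_0$, define probabilities on $\cN$ by $\omega_{-1}=\delta_{n_{-1}}$ and
\[
\omega_i=\begin{cases}(1-\eta)\delta_{n_i}+\eta\,\omega_{i-1},&i\in\mathcal S,\\ \omega_{i-1},&i\notin\mathcal S.\end{cases}
\]
Write $\|\cdot\|_{(i)}$ for the norm of $L^2(\bar\pi_{\omega_i})$. We have $\omega_i(n_i)\ge1-\eta$ for every $i$, so $P_{n_i}\le P_{\omega_i}/(1-\eta)$. Also $\bar\pi_{\omega_{i-1}}\le\bar\pi_{\omega_i}/\eta$ for $i\in\mathcal S$. The functions $g_i$ are non-negative, so Lemma~\ref{lem-tilt} yields
\[
\|g_i\|_{(i-1)}\le\eta^{-\ind\{i\in\mathcal S\}/2}\,\|g_i\|_{(i)}\le\eta^{-\ind\{i\in\mathcal S\}/2}\,\frac{1+\eta}{1-\eta}\,\|g_{i+1}\|_{(i)} .
\]
Iterating and using $\phi\le2$, we find
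\[
\bar\pi_{n_{-1}}(\phi^{1/2}g_0)\le2\Big(\frac{1+\eta}{1-\eta}\Big)^k\eta^{-|\mathcal S|/2}.
\]

There are at most $2a$ choices at each change. Summing \eqref{eq-path} over all sequences therefore gives
\[
\E\big[\ind_{J_t(L)}e^{\lambda V_E[t,t+k)}\big]\le2L\Big(\frac{1+\eta}{1-\eta}\Big)^k\prod_{u=t}^{t+k-2}\big(1+2a\eta^{-1/2}p_u\big).
\]
Since $p_u\to0$, the number of factors exceeding $1+\eta$ is bounded independently of $t$ and $k$. By \eqref{eq-eta}, the right-hand side is at most $CLe^{\lambda k/20}$. Markov's inequality completes the proof.
\end{proof}

For the stationary chain with kernel $P_N$, the same computation with $\mathcal S=\emptyset$ gives
\begin{equation}\label{eq-stat}
\Prob\big(V_E[0,k)\ge k/10\big)\le2e^{-\lambda k/20}.
\end{equation}

\subsection{Time Spent with a Large Weight}

\begin{proof}[Proof of Proposition~\ref{prop-trap}]
We use only Definition~\ref{def-apm}(i), and the initial distribution is arbitrary. We may therefore take $s=0$. Sums below run over $1\le u\le k$.

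Let $I_u$ be the indicator of a move at time $u$. Let $Y_u=W_u$ if $M<W_u\le k$ and a move has occurred in $(0,u]$, and let $Y_u=0$ otherwise. In particular $Y_0=0$. By \eqref{eq-H}, the probability of a move to a weight above $k$ during $(0,k]$ is at most
\[
k\sup_{N,\theta}\Prob(W_{N,\theta}>k)\le\varepsilon(k)\le3\chi(k).
\]
In the absence of such a move, $S(0,k)$ equals $S'=\sum_u\ind\{Y_{u-1}>0\}$. It remains to bound $S'$.

Define
\[
\zeta_u=I_uY_u,\qquad \xi_u=\frac{\gamma I_u}{2\,\Prob(I_u=1|\cG_{u-1})}\quad\text{on }\{Y_{u-1}>0\},\qquad\xi_u=0\quad\text{otherwise}.
\]
After a move, $\alpha(\theta_u)\ge\gamma$ almost surely. Hence \eqref{eq-exit} gives $\xi_u\le I_uY_{u-1}$. Since $Y$ changes only at moves, for $r\in\{1,2\}$,
\begin{equation}\label{eq-xi}
\sum_u\xi_u^r\le\sum_uI_uY_{u-1}^r=\sum_u\zeta_u^r-Y_k^r\le\sum_u\zeta_u^r .
\end{equation}
Moreover, by \eqref{eq-H} and \eqref{eq-mom},
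\[
\E[\xi_u|\cG_{u-1}]=\frac\gamma2\ind\{Y_{u-1}>0\},\qquad
\E[\zeta_u|\cG_{u-1}]\le\varepsilon(M)\le\frac\gamma{80},\qquad
\E[\zeta_u^r|\cG_{u-1}]\le m_r(k),
\]
the last bound being for $r\in\{2,4\}$.

Let $\Delta_u=\zeta_u-\xi_u-\E[\zeta_u-\xi_u|\cG_{u-1}]$. From \eqref{eq-xi} and $\Delta_u^2\le3(\zeta_u^2+\xi_u^2+1)$, we get
\[
\sum_u\Delta_u\ge\frac\gamma2S'-\frac{\gamma k}{80},\qquad\sum_u\Delta_u^2\le6\sum_u\zeta_u^2+3k .
\]
Thus $S'\ge k/20$ implies $\sum_u\Delta_u\ge\gamma k/80$. Successive conditioning gives $\E[(\sum_u\zeta_u^2)^2]\le k\,m_4(k)+k^2m_2(k)^2$. By Markov's inequality, Theorem~\ref{known-burk} and \eqref{eq-absorb},
\[
\Prob(S'\ge k/20)\le\frac C{k^4}\big\{k\,m_4(k)+k^2m_2(k)^2+k^2\big\}\le C\chi(k).\qedhere
\]
\end{proof}

\subsection{Time Spent in the Good Set}

\begin{proof}[Proof of Proposition~\ref{prop-good}]
Call $u$ a \emph{renewal time} if $J_u(4)$ occurs. No independence is implied by this name. Since $H(x,\cdot)$ has $\bar\pi_N$-integral at most one, the set $\{H(x,\cdot)>4\}$ has $\bar\pi_N$-measure at most $1/4$. By \eqref{eq-small}, on $\{X_{u-1}\in G\}$,
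\begin{equation}\label{eq-renew}
\Prob(J_u(4)\,|\,\cG_{u-1})\ge\frac\kappa M\Big(\frac12-\frac14\Big)=\rho .
\end{equation}

Let $t=\ell-k$, let $\tau$ be the time of the first move, and put $L_\ell=\ell/\{\pi(\theta_0)w_0\}$. We exclude four events.

\smallskip\noindent(a) Either $\tau>\ell/2$ or $q(\theta_0|\theta_\tau)>\ell$. By \eqref{eq-first} and \eqref{eq-H}, this has probability at most
\[
Ce^{-c\ell}+\iota_\ell\sum_{u\ge1}\Prob(\tau\ge u)\le C(e^{-c\ell}+\iota_\ell).
\]
Outside this event, $J_\tau(L_\ell)$ occurs.

\smallskip\noindent(b) For some $j\in[k,\ell)$, we have $V_E[\ell-j,\ell)\ge j/10$, and either $J_{\ell-j}(4)$ occurs, or $j\ge\ell/2$ and $J_{\ell-j}(L_\ell)$ occurs. By Proposition~\ref{prop-tail}, this has probability at most $C(e^{-ck}+\ell e^{-c\ell})$.

\smallskip\noindent(c) For some $j\in[k,\ell)$, we have $V_G[\ell-j,t)\ge j/10$ and there is no renewal time in $(\ell-j,t]$. Applying \eqref{eq-renew} at the successive visits to $G$, we bound this probability by $\sum_{j\ge k}(1-\rho)^{j/10}\le Ce^{-ck}$.

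\smallskip\noindent(d) For some $i\ge0$ with $2^ik<\ell$, we have $S(\ell-j_i,j_i)\ge j_i/20$, where $j_i=(2^{i+1}k)\wedge\ell$. By Proposition~\ref{prop-trap} and the monotonicity of $\chi$, this has probability at most
\[
C\sum_{i:\,2^ik<\ell}\chi(2^ik)\le C\sum_{i:\,2^ik<\ell}\int_{2^{i-1}k}^{2^ik}\chi(u)\frac{\dd u}u\le Ce_\ell(k).
\]

By \eqref{eq-absorb}, the union of the four events has probability at most $C\{e_\ell(k)+\iota_\ell\}$. Suppose that none occurs. Let $\sigma$ be the last renewal time in $[1,t]$, or $\sigma=\tau$ if there is none. Then $j=\ell-\sigma$ belongs to $[k,\ell)$, and $j\ge\ell/2$ in the second case. By (a) and (b), $V_E[\sigma,\ell)<j/10$.

Choose $i$ with $2^ik\le j<2^{i+1}k$, so that $j<j_i\le2j$. A move occurs at time $\sigma>\ell-j_i$. Hence every $u\in[\sigma,\ell)$ with $W_u>M$ is counted in $S(\ell-j_i,j_i)$, and by (d) there are fewer than $j/10$ such times. Thus $V_G[\sigma,\ell)>8j/10$. By (c), $V_G[\sigma,t)<j/10$. We conclude that $V_G[t,\ell)>7j/10\ge7k/10$.
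\end{proof}

\subsection{Proof of Quantitative Containment}

\begin{proof}[Proof of Proposition~\ref{prop-cont}]
Let $F_k(x,N)$ be the probability that $V_G[0,k)<7k/10$ for the chain with kernel $P_N$ started at $x$. We first show that
\begin{equation}\label{eq-F}
\int F_k(x,N)\,\bar\pi_N(\dd x)\le C\chi(k).
\end{equation}
For the stationary chain, \eqref{eq-exit} and \eqref{eq-mom} give
\[
\Prob(W_0>M,\ \tau>k/10)\le\int_{w>M}\Big(1-\frac\gamma{2w}\Big)^{\lfloor k/10\rfloor}\bar\pi_N(\dd x)\le C\int\Big(1\wedge\frac wk\Big)^3\bar\pi_N(\dd x)\le C\chi(k),
\]
where $\tau$ is the time of the first move. The number of times in $[0,k)$ spent outside $G$ is at most $V_E[0,k)+S(0,k)+\tau\ind\{W_0>M\}$. So \eqref{eq-F} follows from the last display, \eqref{eq-stat} and Proposition~\ref{prop-trap}.

By \eqref{eq-small}, $P_N(x,\cdot)\ge\rho\,\bar\pi_N(\cdot\,|G)$ for $x\in G$. We use the coupling of \cite{Ros95}. Run two chains with kernel $P_N$, one from $x$ and one from $\bar\pi_N$. Whenever both are in $G$, send them to a common point with probability $\rho$, and keep them together afterwards. If each makes at least $7k/10$ visits to $G$ during $[0,k)$, at least $4k/10$ of these visits are simultaneous. Hence
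\begin{equation}\label{eq-couple}
\|P_N^k(x,\cdot)-\bar\pi_N\|_\TV\le2F_k(x,N)+C\chi(k)+2(1-\rho)^{4k/10}\le2F_k(x,N)+C\chi(k).
\end{equation}

Let $t=\ell-k$ and fix an integer $i$ with $|i|\le a$. Put $N'=N_{t-1}+i$ if this belongs to $\cN$, and $N'=N_{t-1}$ otherwise. Consider the process that agrees with the APM process up to $X_t$ and uses the kernel $P_{N'}$ from then on. It satisfies Definition~\ref{def-apm} with $p_t$ replaced by $1$. For this process, Proposition~\ref{prop-good} states that
\[
\E[F_k(X_t,N')]\le C\{e_\ell(k)+\iota_\ell\}.
\]
We insert this in \eqref{eq-couple}, use \eqref{eq-absorb}, and sum over the $2a+1$ values of $i$.
\end{proof}

\subsection{Proof of the Convergence Rate}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
We regard a bounded function $f$ of $\theta$ as a function on $\mathcal X$. For $1\le t\le\ell$, we have $\E[P_{N_{t-1}}^{\ell-t}f(X_t)|\cG_{t-1}]=P_{N_{t-1}}^{\ell-t+1}f(X_{t-1})$. A telescoping sum then gives, for $0\le s<\ell$,
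\begin{equation}\label{eq-tele}
\E[f(\theta_\ell)|\cG_s]=P_{N_s}^{\ell-s}f(X_s)+\sum_{t=s+1}^{\ell-1}\E\big[(P_{N_t}^{\ell-t}-P_{N_{t-1}}^{\ell-t})f(X_t)\,\big|\,\cG_s\big].
\end{equation}
Take $|f|\le1$ and $s=\ell-m$, where $m=\lceil1/(4p_\ell)\rceil$. Then $m\le\lceil\ell/4\rceil\le\ell/2$ and $1/4\le mp_\ell\le5/4$.

Since $\bar\pi_N(f)=\pi(f)$ for every $N$, the first term of \eqref{eq-tele} is within $D_\ell(m)$ of $\pi(f)$. For $t=\ell-k$, the variable inside the expectation is bounded in absolute value by $\ind\{N_t\ne N_{t-1}\}D_\ell(k)$. Now $D_\ell(k)$ is a function of $(N_{t-1},X_t)$, and $p_t\le2p_\ell$. Definition~\ref{def-apm}(ii) and Proposition~\ref{prop-cont} therefore give
\[
|\E[f(\theta_\ell)]-\pi(f)|\le\E[D_\ell(m)]+2p_\ell\sum_{k=1}^{m-1}\E[D_\ell(k)]\le Cp_\ell\sum_{k=1}^me_\ell(k)+C\iota_\ell .
\]
Here we used $e_\ell(m)\le4p_\ell\sum_{k\le m}e_\ell(k)$, which holds because $e_\ell$ is non-increasing. Finally, by \eqref{eq-hardy},
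\[
p_\ell\sum_{k=1}^me_\ell(k)\le p_\ell\int_0^\ell\chi(t)\frac{m\wedge2t}t\,\dd t\le2\int_0^\ell\chi(t)\Big(p_\ell\wedge\frac1t\Big)\dd t\le10\,\Phi_\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-rates}]
Each hypothesis implies Assumption~\ref{hyp-ui}. Write
\[
\Phi_\ell=p_\ell\int_0^{1/p_\ell}\varepsilon(t)\,\dd t+\int_{1/p_\ell}^\ell\varepsilon(t)\frac{\dd t}t .
\]
The first term tends to zero because $\varepsilon(t)\to0$. The second tends to zero if $\int_1^\infty\varepsilon(t)\,\dd t/t<\infty$. It is also at most $\varepsilon(1/p_\ell)\log(\ell p_\ell)$, and $\log(\ell p_\ell)\sim\log(1/p_\ell)$ for the default schedule. This proves (i). For (ii), insert $\varepsilon(t)\le1\wedge Ct^{1-\beta}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-abm}]
Assumptions (1) and (2) of \cite{ABM} imply our Assumption~\ref{hyp-gap}, by Theorems~\ref{known-jh} and~\ref{known-gap}. They imply Assumption~\ref{hyp-loc} with $\Theta_n$ the ball of radius $n$, since $\pi$ is bounded on balls. Their assumptions (3) and (4) and the convexity of $w\mapsto w^{\beta_0}$ bound $\E[W_{N,\theta}^{\beta_0}]$ uniformly in $N$ and in $\theta$ outside a null set. The uniform factor multiplies this bound by at most $2^{\beta_0}$. Corollary~\ref{cor-rates} applies.
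\end{proof}

\section{Proofs of the Optimality Results}\label{app-lower}

In both constructions $w_0=1$, and the weights equal one outside a set $D\subset\Theta$. The \emph{law of index} $N$ is the common law of $W_{N,\theta}$ for $\theta\in D$. We use the following two-point laws.

\begin{lemma}\label{lem-two}
For $v>1$, let $\mathcal T_v$ put mass $\varepsilon_\star(v)/v$ at $v$ and the remaining mass at $w_v=\{1-\varepsilon_\star(v)\}/\{1-\varepsilon_\star(v)/v\}$. Then $\mathcal T_v$ has mean one and is dominated by $W_\star$ in the convex order.
\end{lemma}

\begin{proof}
The mean is one by the choice of $w_v$. If $\varepsilon_\star(v)=0$, then $\mathcal T_v=\delta_1$ and Jensen's inequality applies. Otherwise let $r=\Prob(W_\star>v)\in(0,\varepsilon_\star(v)/v]$. The variable $W'=\E[W_\star\,|\,\ind\{W_\star>v\}]$ satisfies $W'\preceq_{cx}W_\star$. Its two values are $\varepsilon_\star(v)/r\ge v$ and $\{1-\varepsilon_\star(v)\}/(1-r)\le w_v$. A convex function lies below its chord, so any law of mean one supported between these values is dominated by $W'$.
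\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
In this proof, constants depend only on the law of $W_\star$. Fix $z_0\in(0,1]$ with $\Prob(W_\star\ge1+z_0)>0$. Take $D$ with $\pi(D)=1/2$, and let $f=2\ind_D-1$, so that $\pi(f)=0$. Let $\cN=\{2,3,\dots\}$ and $N_0=2$, and give every even index the law $\delta_1$. The sequence $(N_u)$ will be a function of Bernoulli variables $B_u$ with means $p_u$, which are independent of each other and of the randomness used in the transitions. To \emph{climb toward} $N$ at time $u$ means to set $N_u=N_{u-1}+B_u\ind\{N_{u-1}<N\}$.

\medskip\noindent\textbf{Construction.}
We proceed in stages. Suppose that the rule is defined before time $\ell'$, that laws are assigned to the indices up to an even number $N^*$, and that $N_{\ell'-1}\le N^*$. Initially $\ell'=1$ and $N^*=2$. Take $\ell\in\mathcal I$ large, and put
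\[
m=4\lceil1/(32p_\ell)\rceil,\qquad v_i=2^im .
\]
For large $\ell$ we have $1/8\le mp_\ell\le1/4$, and hence $m\le\ell/4$. Let $n\ge0$ satisfy $\ell/8<v_n\le\ell/4$.

During $[\ell',\ell-2v_n)$, climb toward $N^*$. Since $\sum_up_u=\infty$, we may take $\ell$ so large that $N^*$ is reached with probability at least $1/2$. Then, for $i=n,n-1,\dots,0$, climb toward $N^{(i)}=N^*+2(n-i)+1$ during the block $[\ell-2v_i,\ell-v_i)$. Give the index $N^{(i)}$ the law $\frac12\cL(W_\star)+\frac12\mathcal T_{2v_i}$, which is dominated by $W_\star$ by Lemma~\ref{lem-two}.

For the final block $[\ell-m,\ell)$ we consider two rules, with expectations $\E_1$ and $\E_2$. Rule 1 sets $N_u=N_{u-1}+B_u\ind\{N_{u-1}\text{ odd}\}$, and Rule 2 leaves $N$ unchanged. We shall prove that
\begin{equation}\label{eq-goal}
|\E_1f(\theta_\ell)|+|\E_2f(\theta_\ell)|\ge c\,(1\wedge\Phi_\ell^\star).
\end{equation}
We then keep the rule with the larger term, and start the next stage with $\ell$ and $N^*+2n+2$ in place of $\ell'$ and $N^*$. Later stages do not affect $\cL(\theta_\ell)$, so \eqref{eq-goal} proves the theorem.

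\medskip\noindent\textbf{Comparison of the two rules.}
Suppose that $N_{\ell-1}$ is even. The last proposal is then accepted with probability $1\wedge1/W_{\ell-1}$, whatever its position. If it is accepted, $\theta_\ell\sim\pi$ and $W_\ell=1$. If it is rejected, $W_\ell>1$ and so $\theta_\ell\in D$. Thus
\begin{equation}\label{eq-bias}
\E[f(\theta_\ell)|\cG_{\ell-1}]=\Prob(W_\ell>1|\cG_{\ell-1})\qquad\text{on }\{N_{\ell-1}\text{ even}\}.
\end{equation}

Let $\mathcal O$ be the event that $N_{\ell-m-1}$ is odd, and let $\mathcal F$ be the event that $B_u=1$ for some $u$ in the final block. The two rules agree outside $\mathcal O\cap\mathcal F$, and under Rule 2 the process up to time $\ell$ is independent of $\mathcal F$. Hence
\[
\E_1f(\theta_\ell)-\Prob(\mathcal F^c)\,\E_2f(\theta_\ell)=\E_1[f(\theta_\ell)\ind_{\mathcal O\cap\mathcal F}]+\Prob(\mathcal F)\,\E_2[f(\theta_\ell)\ind_{\mathcal O^c}].
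\]
The identity \eqref{eq-bias} applies to both terms on the right. So the left-hand side of \eqref{eq-goal} is at least $\Prob_1(\mathcal O\cap\mathcal F,\ W_\ell>1)$. From now on we use Rule 1.

\medskip\noindent\textbf{Probability of holding a large weight.}
Let $\mathcal H$ be the event that $N^*$ is reached before time $\ell-2v_n$, and that each of the first two quarters of every block $[\ell-2v_i,\ell-v_i)$ contains a time with $B_u=1$. Then $\mathcal H\subseteq\mathcal O$, and
\[
\Prob(\mathcal H)\ge\frac12\prod_{i\ge0}\big(1-e^{-2^i/32}\big)^2>0 .
\]
For $1\le k\le m$, let $\mathcal F_k$ be the event that the first success in the final block occurs at time $\ell-k$. It is independent of $\mathcal H$, and $\Prob(\mathcal F_k)\ge p_\ell(1-2mp_\ell)\ge p_\ell/2$.

Condition on all the variables $B_u$. The weights $Z_u$ proposed at the successive times $u$ are then independent. We always have $W_u\ge Z_u$, since a rejection requires $Z_u<W_{u-1}$. From weight $w$, a move has probability at most $1/w$. Stop at the first time $\ell-j<\ell$ at which $Z_{\ell-j}\ge1+z_0j$. If there is one, the chain makes no further move up to time $\ell$ with probability at least $\{1+1/(z_0j)\}^{-j}\ge e^{-1/z_0}$. Therefore
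\begin{equation}\label{eq-hold}
\Prob(W_\ell>1\,|\,B)\ge e^{-1/z_0}(1-e^{-\Sigma}),\qquad\Sigma=\sum_{j=1}^{\ell-1}\Prob(Z_{\ell-j}\ge1+z_0j\,|\,B).
\end{equation}

On $\mathcal H\cap\mathcal F_k$, the weight $Z_{\ell-j}$ is drawn with index $N^{(i)}$ when $v_i\le j\le3v_i/2$. It then equals $2v_i\ge1+z_0j$ with probability at least $\varepsilon_\star(2v_i)/(8v_i)$. It is drawn with index $N^{(0)}$ when $k\le j<m$. Hence $\Sigma\ge A/16+r_k/4$, where
\[
A=\sum_{i=0}^n\varepsilon_\star(2v_i),\qquad r_k=\sum_{j=k}^{m-1}\Prob(W_\star\ge1+z_0j)\le\frac1{z_0}.
\]
On this event, the lower bound in \eqref{eq-hold} is thus at least $c\{(1\wedge A)+r_k\}$. Summing over $k$ and using $mp_\ell\ge1/8$, we get
\begin{equation}\label{eq-AR}
\Prob_1(\mathcal O\cap\mathcal F,\ W_\ell>1)\ge c\{(1\wedge A)+p_\ell R\},\qquad R=\sum_{j=1}^{m-1}j\,\Prob(W_\star\ge1+z_0j).
\end{equation}

\medskip\noindent\textbf{Conclusion.}
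Since $R\ge\Prob(W_\star\ge1+z_0)>0$,
\[
\E[(W_\star\wedge m)^2]\le4+\sum_{j=1}^{m-2}(2j+3)\Prob(W_\star\ge j+1)\le4+5R\le CR .
\]
Also $\int_{2m}^\ell\varepsilon_\star(t)\,\dd t/t\le2A$, because $\varepsilon_\star$ is non-increasing and $\ell<8v_n$. It follows that
\[
\Phi_\ell^\star\le p_\ell\,\E[W_\star(W_\star\wedge2m)]+2A\le4p_\ell\,\E[(W_\star\wedge m)^2]+2mp_\ell\,\varepsilon_\star(2m)+2A\le Cp_\ell R+3A .
\]
Together with \eqref{eq-AR}, this proves \eqref{eq-goal}.
\end{proof}

\subsection{Proof of the $L\log L$ Criterion}

\begin{proof}[Proof of Theorem~\ref{thm-llogl}]
We have $\int_1^\infty\varepsilon_\star(t)\,\dd t/t=\E[W_\star\log^+W_\star]$. If this is finite, ergodicity follows from \eqref{eq-dom} and Corollary~\ref{cor-rates}(i). Suppose that it is infinite, so that $\sum_i\varepsilon_\star(2^i)=\infty$.

Choose $n$ with $\pi(\Theta_n)\ge7/8$. The function $\theta\mapsto\int\pi(\vartheta)q(\theta|\vartheta)\,\dd\vartheta$ is integrable. It is therefore at most $L\pi(\theta)$, for some $L\ge1$, on a set $D\subset\Theta_n$ with $0<\pi(D)\le1/8$. By \eqref{eq-kernel}, a move from $(\theta,w)$ with $\theta\in D$ has probability at most $L/w$, for every $N$.

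Fix $r_0\ge1$ such that $2^{r_0}\ge L$ and $\sum_{r\ge r_0}\sum_{i\ge r}\exp(-2^{i-1}/r)\le1/4$. For each $r\ge r_0$, choose $i_r\ge r$ with $\sum_{i=r}^{i_r}\varepsilon_\star(2^{i+1})\ge r$. Cut the times $1,2,\dots$ into consecutive stages $r=r_0,r_0+1,\dots$, where stage $r$ consists of consecutive blocks of lengths $2^{i_r},2^{i_r-1},\dots,2^r$. Number all the blocks $2,3,\dots$ in their order of appearance.

Start from $N_0=1$, and give this index the law $\delta_1$. If block $N$ has length $2^i$, give the index $N$ the law $\mathcal T_{2^{i+1}}$. At each time of stage $r$, toss an independent coin with success probability $1/r$. On success, raise the index by one if it is below the number of the current block. The adaptation probabilities tend to zero, so this is an APM process, and its weights are dominated by $W_\star$. With probability at least $3/4$, the first half of every block contains a success. In that case, every transition in the second half of block $N$ uses $P_N$.

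Suppose that this process is ergodic. For large $r$, we then have $\Prob(\theta_{u-1}\in\Theta_n\setminus D)\ge1/2$ at all times $u$ of stage $r$. Let $\ell$ be the last time of that stage. Let $u$ be in the second half of one of its blocks, with number $N$ and length $2^i$, and put $v=2^{i+1}$. With probability at least $1/4$, we have both $N_{u-1}=N$ and $\theta_{u-1}\in\Theta_n\setminus D$, and then $W_{u-1}=1$. From such a state, \eqref{eq-H} shows that the chain moves to $D\times\{v\}$ with probability at least $\kappa_n\pi(D)\varepsilon_\star(v)/v$. Since $\ell-u\le v$ and $v\ge2L$, it then stays there up to time $\ell$ with probability at least $(1-L/v)^v\ge e^{-2L}$.

The events that the last move up to time $\ell$ occurs at time $u$ are disjoint for different $u$. Summing their probabilities gives
\[
1\ge\sum_{i=r}^{i_r}2^{i-1}\cdot\frac14\cdot\frac{\kappa_n\pi(D)\varepsilon_\star(2^{i+1})}{2^{i+1}}\,e^{-2L}\ge\frac{\kappa_n\pi(D)e^{-2L}}{16}\,r .
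\]
This is false for large $r$, so the process is not ergodic.
\end{proof}

\section{Synthetic Examples: Proofs of the Rates}\label{app-ex}

\begin{proof}[Proof of Proposition~\ref{prop-ex1}]
Assumptions (1), (2) and (4) of \cite{ABM} are verified for this model in \cite[Appendix C]{ABM}, with reference value $N=1$. A Gaussian integral gives
\[
\E[W_{1,\theta}^3]=\prod_{t=1}^T\Big\{\frac{(\theta^2+2)^3}{(\theta^2+1)^2(\theta^2+4)}\Big\}^{1/2}\exp\Big\{\frac{3(\theta^2+1)(\theta-y_t)^2}{(\theta^2+2)(\theta^2+4)}\Big\}.
\]
This is continuous in $\theta$ and tends to $e^{3T}$ at infinity, so it is bounded. Corollary~\ref{cor-abm} applies with $\beta_0=3$ and the default schedule.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-ex2}]
Let $D=(-1/2,1/2)$. Let $\mathcal U_j$ be the event that $\hat\theta_{K(j-1)}\in D$ and that the $K$ auxiliary coins of epoch $j$ are not all equal. If $N=1$ during epoch $j$ and $\mathcal U_j$ occurs, then $\hat\sigma_j\ge K^{-1/2}\log\{(2-\upsilon)/\upsilon\}$. This exceeds $\sigma_{\mathrm{opt}}+\sigma_{\mathrm e}$ for small $\upsilon$. In all other cases $\hat\sigma_j=0$. So $N$ stays in $\{1,2\}$. A successful adaptation coin takes it from $2$ to $1$ always, and from $1$ to $2$ exactly on $\mathcal U_j$.

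All weights are at most $2$, so $H\ge1/2$ and $P_N(x,\cdot)\ge\bar\pi_N/2$. Therefore
\begin{equation}\label{eq-doeblin}
\|P_N^k(x,\cdot)-\bar\pi_N\|_\TV\le2^{1-k}.
\end{equation}
Applying \eqref{eq-tele} to the identity function gives $|\E[\theta_\ell|\cG_s]|\le2^{1-(\ell-s)}+4p_s$ for $1\le s<\ell$. Hence $\E[\hat\theta_{Kj}^2]\to0$, and $\Prob(\mathcal U_j^c)\le2^{-98}$ for large $j$.

Let $h_j=\Prob(N_{K(j-1)}=1)-1/2$. Then $h_{j+1}=(1-2p_j^{\mathrm e})h_j+p_j^{\mathrm e}r_j$ with $0\le r_j\le\Prob(\mathcal U_j^c)$. Since $p_j^{\mathrm e}\to0$ and $\sum_jp_j^{\mathrm e}=\infty$, we obtain $\limsup_j|h_j|\le2^{-99}$.

Now apply \eqref{eq-tele} with $s=0$, $\ell=Kj+2$ and $f=2\ind_D-1$. Only the times $t=K(j-i)$ with $0\le i<j$ contribute to the sum. The initial term is at most $2^{1-\ell}$ in absolute value. By \eqref{eq-doeblin} and $p_{j-i}^{\mathrm e}\le\sqrt{i+1}\,p_j^{\mathrm e}$, the terms with $i\ge1$ contribute at most $2^{-99}p_j^{\mathrm e}$. The term with $i=0$ equals
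\[
p_j^{\mathrm e}\,\E\Big[\big(\ind\{N_{K(j-1)}=2\}-\ind\{N_{K(j-1)}=1\}\ind_{\mathcal U_j}\big)(P_1^2-P_2^2)f(X_{Kj})\Big].
\]
In this expectation, we drop $\ind_{\mathcal U_j}$, replace the conditional law of $X_{Kj}$ given $\cG_{K(j-1)}$ by $\bar\pi_{N_{K(j-1)}}$, and replace $h_j$ by zero. For large $j$, each step costs at most $2^{-96}$. As $\bar\pi_NP_N^2f=0$, we get
\begin{equation}\label{eq-ex}
\Big|\sqrt j\,\E[f(\theta_{Kj+2})]-\tfrac12\big(\bar\pi_1P_2^2f+\bar\pi_2P_1^2f\big)\Big|\le2^{-90}\qquad\text{for large }j.
\end{equation}

It remains to compute the two constants as $\upsilon\to0$. Under $P_2$, the parameter has law $\pi$ after any move. Hence
\[
\bar\pi_1P_2^2f=\frac{2-\upsilon}4\Big(1-\frac1{2-\upsilon}\Big)^2\longrightarrow\frac18 .
\]
Under $P_1$ started from $\bar\pi_2$, the weight $\upsilon$ is reached within two steps with probability $O(\upsilon)$. On the classes $D^c\times\{1\}$, $D\times\{1\}$ and $D\times\{2-\upsilon\}$, the transition matrix tends to
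\[
\begin{pmatrix}3/4&0&1/4\\1/2&1/4&1/4\\1/4&0&3/4\end{pmatrix}.
\]
From $(1/2,1/2,0)$, one step leads to $(5/8,1/8,1/4)$, and a second step gives mass $19/32$ to the first class. So $\bar\pi_2P_1^2f\to-3/16$. The half-sum in \eqref{eq-ex} tends to $-1/32$, and the proposition follows.
\end{proof}

\end{document}
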